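# A second-moment proof of asymptotic normality for Croon-corrected double machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song and Hong (2026) introduced Croon-DML, a cross-fitted estimator for partially linear models with latent covariates, and gave a central limit theorem for it. We give a simpler proof. Because the fitted Bartlett weights are an exact left inverse of the fitted loadings, a residualized factor score equals the score of a residualized indicator vector, whatever learner is used. The estimator therefore depends on each held-out fold through one second-moment matrix. Consistency and asymptotic normality follow from the same identity, with no functional derivatives and no Taylor expansion of a random sum. Finite fourth moments suffice when all products of two learning errors, squares included, are $o_p(N^{-1/2})$. The original rate condition can also be read as exempting two of the squares. We show that the statement is false on that reading, and the same proof establishes its repaired form.

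## 1. Introduction

Many covariates in behavioral research, such as self-efficacy, are observed only through a few questionnaire items. Replacing them with factor scores creates an errors-in-variables problem (Fuller, 1987). When the observed covariates are also handled by machine learning, inference must account for two estimated inputs: a measurement model and a set of conditional means. These inputs are entangled, because one of the learners is trained on scores that the fitted measurement model produces.

Each input has its own literature. On the measurement side, Croon (2002) and Wall and Amemiya (2000) correct the moments of factor scores. The local structural-after-measurement approach (Rosseel & Loh, 2024) expresses the correction through the covariance matrix of the indicators and a left inverse of the loadings. Limit theory for such procedures follows the usual treatment of two-step estimators (Newey & McFadden, 1994; Liu et al., 2026). On the learning side, residualization (Robinson, 1988) and cross-fitting lead to double/debiased machine learning (DML; Chernozhukov et al., 2018), and averages of products of learned residuals are well understood (Newey & Robins, 2018; Shah & Peters, 2020). Liang et al. (1999) studied partially linear regression with a known error covariance. Song and Hong (2026) combined an estimated measurement model with cross-fitting. Their main result, Theorem 4, is the asymptotic normality of the resulting estimator. Their proof, the only earlier one we know, expands the estimating equation in the conditional means and then in the measurement parameters.

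This article gives a proof in which the two inputs separate algebraically, before any limit is taken. We map the learned conditional mean of the scores back to the indicators through the fitted loadings. The estimator then takes the covariance form of Rosseel and Loh (2024), applied to residuals, and only an average of residual products remains to be analyzed. For that average we use the elementary bounds of Shah and Peters (2020, Section 3.1), which we prove in full. We also settle how the rate condition of the theorem must be read. Theorems 1–4 are numbered as in Song and Hong (2026), but none of their results is assumed.

## 2. Background and definitions

### *2.1 Structural model and conditional means*

The outcome $Y$ and focal predictor $D$ depend on observed covariates $Z$ and latent covariates $\eta\in\mathbb R^J$ through

$$D=h_{D0}(Z)+\eta'\gamma_0+v,\qquad Y=\theta_0D+h_{Y0}(Z)+\eta'\beta_0+e,$$

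with $E(v\mid\eta,Z)=0$ and $E(e\mid D,\eta,Z)=0$. The target is $a_0=(\theta_0,\beta_0')'$. The conditional means of $Y,D,\eta$ given $Z$ are $\ell_0,m_0,q_0$. A superscript $\circ$ denotes subtraction of the conditional mean given $Z$, so

$$D^\circ=\eta^{\circ\prime}\gamma_0+v,\qquad Y^\circ=\theta_0D^\circ+\eta^{\circ\prime}\beta_0+e.\tag{1}$$

### *2.2 Measurement model and Bartlett factor scores*

The $p$ indicators satisfy $X=\tau+\Lambda\eta+\varepsilon$. Here $\eta$ and $\varepsilon$ have mean zero, $\Lambda$ has full column rank, and $\Theta=\mathrm{Var}(\varepsilon)$ is positive definite. The Bartlett (1937) score is $B(X-\tau)$ and its error covariance is $\Omega$, where

$$B=(\Lambda'\Theta^{-1}\Lambda)^{-1}\Lambda'\Theta^{-1},\qquad \Omega=B\Theta B'.$$

Let $\vartheta$ collect the free loadings, variances, and covariances, with true value $\vartheta_0$. In a neighborhood of $\vartheta_0$, the matrices $\Lambda,B,\Omega$ are smooth functions of $\vartheta$, and throughout that neighborhood

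$$B(\vartheta)\Lambda(\vartheta)=I_J.\tag{2}$$

We omit the argument $\vartheta$ when it equals $\vartheta_0$.

### *2.3 Assumptions*

Throughout, $Y$, $D$, and $X$ have finite second moments. The model assumptions are those of Song and Hong (2026).

**A1. Measurement model.** The model of Section 2.2 is correct and identified, with the scale and sign of each factor fixed.

**A2. Measurement error.** The vectors $\varepsilon$, $\varepsilon e$, and $\varepsilon v$ have conditional mean zero given $(\eta,Z)$. In particular, $E(X\mid Z)=\tau+\Lambda q_0(Z)$ and $X^\circ=\Lambda\eta^\circ+\varepsilon$.

**A3. Nondegeneracy.** $\mathrm{Var}(v)>0$, and $\Sigma_\eta=\mathrm{Var}(\eta^\circ)$ is positive definite.

### *2.4 Terminology*

We observe $N$ independent copies of $(Y,D,X,Z)$. They are split, independently of the data, into *folds* $I_1,\dots,I_K$ of sizes $n_k$, with $\pi_k=n_k/N\to1/K$. The numbers $K\ge2$, $J$, and $p$ are fixed. We write $P_k$ for the average over $I_k$, and call the observations outside $I_k$ its *training data*.

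For a fitted function of $Z$, $\|\cdot\|_s$ is its $L_s$ norm under the distribution of $Z$, with the training data held fixed. The *learning errors* of fold $k$ are $\hat\ell_k-\ell_0$, $\hat m_k-m_0$, and $\hat q_k-q_0$. Their $L_2$ norms are $r_\ell,r_m,r_q$. Conditions on these quantities apply to every fold.

## 3. Croon-DML through second moments

### *3.1 Corrected estimating equation and identification*

Put $W^\circ(\vartheta)=(D^\circ,\{B(\vartheta)X^\circ\}')'$ and $\Omega_W(\vartheta)=\mathrm{blockdiag}\{0,\Omega(\vartheta)\}$. The estimating function is

$$g(a;\vartheta)=W^\circ(\vartheta)\{Y^\circ-W^\circ(\vartheta)'a\}+\Omega_W(\vartheta)a.$$

Let $f(\vartheta)=E\{g(a_0;\vartheta)\}$. As in Song and Hong (2026), $J_\vartheta$ is the Jacobian of $f$ at $\vartheta_0$.

**Theorem 1 (Identification).** Under A1–A3, the matrix $A_0=E(W^\circ W^{\circ\prime})-\Omega_W$ is positive definite and $E\{g(a)\}=A_0(a_0-a)$. Thus $a_0$ is the only root, and $f(\vartheta_0)=0$ (Section S1.1).

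### *3.2 Cross-fitted estimation procedure*

The training data of fold $k$ supply $\hat\vartheta_k$, the learned functions $\hat\ell_k,\hat m_k,\hat q_k$, and $\hat\tau_k$. The last is the training mean of $X$, which is the normal-theory maximum likelihood estimate of $\tau$. A hat and subscript $k$ on a function of $\vartheta$ mean evaluation at $\hat\vartheta_k$. On $I_k$, form

$$\hat Y^\circ=Y-\hat\ell_k(Z),\qquad \hat W^\circ=\begin{pmatrix}D-\hat m_k(Z)\\ \hat B_k(X-\hat\tau_k)-\hat q_k(Z)\end{pmatrix}.$$

The Croon-DML estimator is $\hat a=\hat A^{-1}\hat b$, where

$$\hat A=\sum_k\pi_k\{P_k(\hat W^\circ\hat W^{\circ\prime})-\hat\Omega_{W,k}\},\qquad \hat b=\sum_k\pi_kP_k(\hat W^\circ\hat Y^\circ).\tag{3}$$

### *3.3 Reduction to a second-moment matrix*

Equation (2) holds at the fitted parameters as well as the true ones. Hence, for any learner,

$$\hat B_k(X-\hat\tau_k)-\hat q_k(Z)=\hat B_k\{X-\hat\tau_k-\hat\Lambda_k\hat q_k(Z)\}.\tag{4}$$

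We may therefore regard $\hat\tau_k+\hat\Lambda_k\hat q_k$ as a fitted conditional mean of $X$ and apply the score weights last. Define

$$T=\begin{pmatrix}Y\\D\\X\end{pmatrix},\quad 
\hat\mu_k=\begin{pmatrix}\hat\ell_k\\ \hat m_k\\ \hat\tau_k+\hat\Lambda_k\hat q_k\end{pmatrix},\quad 
L(\vartheta)=\begin{pmatrix}0&1&0\\0&0&B(\vartheta)\end{pmatrix},\quad 
c(\vartheta)=\begin{pmatrix}1\\-\theta_0\\-B(\vartheta)'\beta_0\end{pmatrix},$$

together with the true and fitted residual second moments

$$M=E(T^\circ T^{\circ\prime}),\qquad \hat M_k=P_k\{(T-\hat\mu_k)(T-\hat\mu_k)'\}.$$

By definition, $W^\circ(\vartheta)=L(\vartheta)T^\circ$ and $Y^\circ-W^\circ(\vartheta)'a_0=c(\vartheta)'T^\circ$. So $f$ is the smooth function

$$f(\vartheta)=L(\vartheta)Mc(\vartheta)+\Omega_W(\vartheta)a_0.\tag{5}$$

By equation (4), the fitted residuals obey the same relations: $\hat W^\circ=\hat L_k(T-\hat\mu_k)$ and $\hat Y^\circ-\hat W^{\circ\prime}a_0=\hat c_k'(T-\hat\mu_k)$. Substituting them into equation (3) and using equation (5) proves the following.

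**Proposition 1 (Exact reduction).** Whenever the fitted Bartlett weights are defined,

$$\hat A=\sum_k\pi_k\{\hat L_k\hat M_k\hat L_k'-\hat\Omega_{W,k}\},\qquad 
\hat b-\hat Aa_0=\sum_k\pi_k\{\hat L_k(\hat M_k-M)\hat c_k+f(\hat\vartheta_k)\}.\tag{6}$$

The learners appear only in $\hat M_k$, and the estimated score weights stand outside every held-out average.

### *3.4 Orthogonality, consistency, and asymptotic normality*

**Theorem 2 (Neyman orthogonality).** Under A1–A3, moving $(\ell_0,m_0,q_0)$ by $t$ times a square-integrable function of $Z$ changes $E\{g(a_0)\}$ by a constant vector times $t^2$ (Section S1.1).

We include Theorem 2 for completeness. The proofs of the limit theorems do not use it.

**Theorem 3 (Consistency).** If A1–A3 hold, $\hat\vartheta_k\to_p\vartheta_0$, and $r_\ell,r_m,r_q\to_p0$, then $\hat M_k\to_pM$, $\hat A\to_pA_0$, and $\hat a\to_pa_0$ (Section S1.2).

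**Theorem 4 (Asymptotic normality).** In addition to the conditions of Theorem 3, assume that $E\|T\|^4<\infty$, that

$$\hat\vartheta_k-\vartheta_0=\frac1{N-n_k}\sum_{i\notin I_k}\psi(X_i)+o_p(N^{-1/2})\tag{7}$$

for a mean-zero, square-integrable $\psi$, and that

$$r_sr_t=o_p(N^{-1/2})\qquad\text{for all }s,t\in\{\ell,m,q\}.\tag{8}$$

Then

$$\sqrt N(\hat a-a_0)\to_d \mathcal N(0,A_0^{-1}VA_0^{-1}),\qquad V=\mathrm{Var}\{g(a_0)+J_\vartheta\psi(X)\}.$$

If $\sigma^2(Z)=E(Y^{\circ2}+\|W^\circ\|^2\mid Z)$ is bounded, or if the learning errors have $L_4$ norms that are $O_p(1)$, then $r_\ell^2$ may be dropped from condition (8), and so may $r_m^2$ when $\theta_0=0$ (Section S1.3).

### *3.5 The two readings of the rate condition*

Song and Hong (2026) require the products of the learning errors, and $r_q^2$, to be $o_p(N^{-1/2})$. If the products include squares, this is condition (8), and Theorem 4 gives their conclusion with no further assumption.

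The list in their proof is shorter: it contains only $r_\ell r_m$, $r_\ell r_q$, $r_mr_q$, and $r_q^2$. That proof omits a term $\theta_0(\hat m_k-m_0)^2$, and its variance bound tacitly uses bounded conditional variances. Both matters are provided for in the ordinary partially linear model (Chernozhukov et al., 2018, Assumption 4.1), and neither can be ignored here.

**Proposition 2 (The shorter list is insufficient).** The conclusion of Theorem 4 can fail in each of the following cases, with every other hypothesis of its first sentence in force (Section S1.4).

- (a) Only $r_m^2$ is dropped from condition (8), $\theta_0\ne0$, and $\sigma^2$ and the learning errors are bounded.
- (b) Only $r_\ell^2$ is dropped from condition (8).

The last sentence of Theorem 4 is the result for the shorter list with these two defects repaired.

## 4. Discussion

Table 1 shows what equation (6) replaces. The main saving is in the treatment of the measurement parameters. The original proof expands a held-out sum in $\vartheta$ while that sum is evaluated at learned functions, one of which was itself trained on estimated scores. This calls for a second conditioning argument and control of a random derivative and remainder. In equation (6), the error in the score weights multiplies $\hat M_k-M$, which is already known to vanish. The only function differentiated is the nonrandom $f$.

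**Table 1.** Steps in the two proofs

| Task | Song and Hong (2026, Sections S1.3–S1.4) | Present proof |
|---|---|---|
| Consistency | Successive approximation of scores, residuals, and cross-products | $\hat M_k\to_pM$ in equation (6) |
| Conditional means | Three directional derivatives, then the argument of the general DML theorem | Multiplying out one product of residuals |
| Measurement parameters | Second conditioning argument and Taylor expansion of a random sum | $O_p(N^{-1/2})\,o_p(1)$ and the definition of $J_\vartheta$ |

The two proofs share one conditional variance bound, the count of training sets containing each observation, and the classical central limit theorem. Like the original Theorem 4, our result concerns Croon-DML under a fixed distribution. It does not address the smoother-specific variant Croon-DML-R or verify the rates of any particular learner.

## 5. Conclusion

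Applying the Bartlett weights after residualization turns Croon-DML into a smooth function of residual second moments and measurement parameters. Its limit theory then needs only elementary inequalities and the classical limit theorems for independent observations.

## Supporting Information

### S1. Theoretical derivations

#### *S1.1 Identification and orthogonality (Theorems 1–2)*

Let $W^*=(D^\circ,\eta^{\circ\prime})'$. Equations (1)–(2) give

$$W^\circ=W^*+(0,(B\varepsilon)')',\qquad Y^\circ=W^{*\prime}a_0+e.$$

By A2 and the conditions on the structural errors, the mean-zero variables $W^*$, $\varepsilon$, and $e$ are mutually uncorrelated. Hence $A_0=E(W^*W^{*\prime})$ and $E(W^\circ Y^\circ)=A_0a_0$, so $E\{g(a)\}=A_0(a_0-a)$. The vector $W^*$ is an invertible linear transformation of $(v,\eta^{\circ\prime})'$, whose covariance $\mathrm{blockdiag}\{\mathrm{Var}(v),\Sigma_\eta\}$ is positive definite. This proves Theorem 1.

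By equation (2), a perturbation $t(\Delta\ell,\Delta m,\Delta q)$ amounts to replacing $T^\circ$ with $T^\circ-td$, where $d=(\Delta\ell,\Delta m,(\Lambda\Delta q)')'$. Since $E(T^\circ\mid Z)=0$, this replaces $M$ in equation (5) with $M+t^2E(dd')$. This proves Theorem 2. ∎

#### *S1.2 Consistency (Theorem 3)*

We work on the event that every $\hat\vartheta_k$ lies in the neighborhood of Section 2.2. Its probability tends to one.

By Markov's inequality, a nonnegative variable exceeds $t$ times its conditional expectation with probability at most $1/t$, so it is $O_p$ of that expectation. In particular, for a function $u(Z)$ determined by the training data of fold $k$,

$$P_k\|u\|^s=O_p(\|u\|_s^s).\tag{S1}$$

Fix $k$ and put $\delta=\hat\mu_k-E(T\mid Z)$, so that $T-\hat\mu_k=T^\circ-\delta$. The blocks of $\delta$ are $\hat\ell_k-\ell_0$, $\hat m_k-m_0$, and

$$\delta_X=(\hat\tau_k-\tau)+(\hat\Lambda_k-\Lambda)q_0+\hat\Lambda_k(\hat q_k-q_0).\tag{S2}$$

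Thus $\|\delta\|_2=o_p(1)$, and $P_k\|\delta\|^2=o_p(1)$ by equation (S1). The Cauchy–Schwarz inequality and the law of large numbers give

$$\hat M_k=P_k\{(T^\circ-\delta)(T^\circ-\delta)'\}\to_pM.$$

Equation (6) now yields $\hat A\to_pA_0$ and $\hat b-\hat Aa_0\to_pf(\vartheta_0)=0$. So $\hat A$ is positive definite with probability tending to one, and $\hat a\to_pa_0$. ∎

#### *S1.3 Asymptotic normality (Theorem 4)*

(i) *Score weights.* By equation (7), the differences $\hat\vartheta_k-\vartheta_0$, $\hat L_k-L$, and $\hat c_k-c$ are $O_p(N^{-1/2})$. Since $\hat M_k-M=o_p(1)$ and $f(\vartheta_0)=0$, equation (6) becomes

$$\hat A(\hat a-a_0)=\sum_k\pi_k\{L(\hat M_k-M)c+J_\vartheta(\hat\vartheta_k-\vartheta_0)\}+o_p(N^{-1/2}).\tag{S3}$$

(ii) *Residual products.* Write $R=c'T^\circ=Y^\circ-W^{\circ\prime}a_0$. Then $L\hat M_kc=P_k\{(W^\circ-L\delta)(R-c'\delta)\}$, and $LMc=-\Omega_Wa_0$ by equation (5) and Theorem 1. Multiplying out gives

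$$L(\hat M_k-M)c=P_k\,g(a_0)+P_k\{(L\delta)(c'\delta)\}-P_k\{W^\circ c'\delta+R\,L\delta\}.\tag{S4}$$

We show that the last two averages are $o_p(N^{-1/2})$.

Equation (S2) gives $\|\delta_X\|_2=O_p(r_q+N^{-1/2})$. By the Cauchy–Schwarz inequality and equation (S1), the middle average is therefore

$$O_p\{(r_m+r_q+N^{-1/2})(r_\ell+|\theta_0|r_m+r_q+N^{-1/2})\}=o_p(N^{-1/2}).$$

This bound does not involve $r_\ell^2$, and it involves $r_m^2$ only when $\theta_0\ne0$.

For the last average, condition on the training data and on $(Z_i)_{i\in I_k}$. The summands are then independent with mean zero, because $E(T^\circ\mid Z)=0$. The conditional expected squared norm of the average is at most a constant times $Q/n_k$, where

$$Q=P_k(\sigma^2\|\delta\|^2)\le\max_{i\in I_k}\sigma^2(Z_i)\cdot P_k\|\delta\|^2.\tag{S5}$$

It suffices to show that $Q=o_p(1)$. Jensen's inequality and $E\|T\|^4<\infty$ give $E\{\sigma^4(Z)\}<\infty$, so the maximum is at most $\{\sum_{i\in I_k}\sigma^4(Z_i)\}^{1/2}=O_p(N^{1/2})$. The other factor is $o_p(N^{-1/2})$ by condition (8) and equation (S1). Hence $Q=o_p(1)$.

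(iii) *Pooling.* Each observation lies in $K-1$ training sets, and $n_k/(N-n_k)\to1/(K-1)$. The sums in equation (7) are $O_p(N^{1/2})$, so

$$\sum_k\pi_k(\hat\vartheta_k-\vartheta_0)=N^{-1}\sum_{i=1}^N\psi(X_i)+o_p(N^{-1/2}).$$

Together with equations (S3)–(S4), this gives

$$\hat A\,\sqrt N(\hat a-a_0)=N^{-1/2}\sum_{i=1}^N\{g_i(a_0)+J_\vartheta\psi(X_i)\}+o_p(1).$$

The summands are independent and identically distributed with mean zero and finite covariance $V$. Since $\hat A\to_pA_0$, the central limit theorem and Slutsky's lemma give the stated limit.

*The shorter list of rates.* The squares dropped in the last sentence of Theorem 4 were used only to show that $Q=o_p(1)$. If $\sigma^2$ is bounded, this is immediate from inequality (S5). If instead the $L_4$ norms of the learning errors are $O_p(1)$, then $P_k\|\delta\|^4=O_p(1)$ by equations (S1)–(S2), because $q_0=B\{E(X\mid Z)-\tau\}$ lies in $L_4$. For every $t>0$,

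$$Q\le t\,P_k\|\delta\|^2+\big[P_k(\sigma^4\,1\{\sigma^2>t\})\big]^{1/2}\big[P_k\|\delta\|^4\big]^{1/2}.$$

The first term is $o_p(1)$. The first bracket has expectation $E(\sigma^4\,1\{\sigma^2>t\})$, which tends to zero as $t\to\infty$. Again $Q=o_p(1)$. ∎

#### *S1.4 Counterexamples (Proposition 2)*

Let $Z$ be uniform on $(0,1)$, and let $\eta,\varepsilon_1,\varepsilon_2,\varepsilon_3,e,\xi$ be standard normal, all mutually independent. Put $X_j=\eta+\varepsilon_j$. With unit factor variance, a positive first loading, and diagonal $\Theta$, this is a regular identified Gaussian factor model, so maximum likelihood satisfies equation (7). Set $h_{D0}=h_{Y0}=0$ and $\gamma_0=\beta_0=0$. In both examples $\ell_0=m_0=q_0=0$, and we take $\hat q_k=0$.

(a) Take $v=\xi$, $\theta_0=1$, $\hat\ell_k=0$, and $\hat m_k=N^{-1/4}$. Every product in condition (8) is zero except $r_m^2=N^{-1/2}$. Also, $\sigma^2$ is constant and $A_0=I_2$. Section S1.3 applies unchanged, except that the middle average in equation (S4) is now $(-N^{-1/2},0)'+o_p(N^{-1/2})$. The normal limit of $\sqrt N(\hat a-a_0)$ therefore has mean $(-1,0)'$.

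(b) Take $v=Z^{-1/8}\xi$, $\theta_0=0$, $\hat m_k=0$, and $\hat\ell_k(z)=N^{1/5}\,1\{z\le N^{-1/2}\}$. Then $E(v^4)=6$, and every product in condition (8) is zero except $r_\ell^2=N^{-1/10}\to0$. The first coordinate of $\sqrt N\,\hat b$ is

$$N^{-1/2}\sum_iv_ie_i-N^{-3/10}\sum_{i:\,Z_i\le N^{-1/2}}Z_i^{-1/8}\xi_i.$$

The first term is $O_p(1)$. Given the $Z_i$, the second is centered normal with variance at least

$$N^{-3/5+1/8}\,\#\{i:Z_i\le N^{-1/2}\}=N^{1/40}\{1+o_p(1)\}.$$

Thus $\sqrt N\,\hat b$ is not bounded in probability. Because $a_0=0$ and $\hat A\to_pA_0$ by Theorem 3, neither is $\sqrt N(\hat a-a_0)$. ∎
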